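\documentclass[a4paper,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cH}{\mathcal H}
\newcommand{\cU}{\mathcal U}
\newcommand{\cP}{\mathcal P}
\newcommand{\cR}{\mathcal R}
\newcommand{\step}[1]{\medskip\noindent\textbf{#1.}}

\begin{document}

\title{Multilevel null control of the heat equation\\ with finitely many switches}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider the Dirichlet heat equation on a smooth bounded domain, with an interior control taking values in a finite set that contains zero and levels of both signs. We construct exact null controls of staircase type that switch a bounded number of times at each point. The switching times depend on the point and form a compact hypersurface, smooth except at one point. For every bound on the number of switches, a duality formula identifies the interior and the closure of the set of controllable data. This determines the minimal number of switches, except in a borderline case. Two switches suffice if the time horizon or the nonzero levels are large enough in terms of the datum. Moreover, every datum that is controllable in time $T_0$ with values in the convex hull of the levels is controllable in time $T_0+\delta$ with $O(\delta^{-1}\log\delta^{-1})$ switches, as $\delta\to0$.
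\end{abstract}

\maketitle

\section{Introduction}

This paper is concerned with the exact control of a partial differential equation by inputs that take finitely many values and change value finitely many times. For linear systems in $\RR^N$, such \emph{multilevel controls} were constructed by Biccari and Zuazua \cite{BZ} through a duality argument, with power electronics as a motivation (see also \cite{BEO}). Their controls have the \emph{staircase property}: each jump joins two consecutive levels. They left open the determination of the minimal number of switches and of the set of controllable data.

We study these two questions for the heat equation. Here it is not clear at first that finitely many switches can ever suffice. In \cite{BZ}, finiteness comes from the analyticity of the adjoint state on the closed time interval, whereas the adjoint states associated with null controls of the heat equation may be singular at the final time. In fact, for a localized control, finitely many switching times common to all points cannot bring any nonzero datum to rest (Proposition \ref{prop:obstr}).

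We show that the situation changes if the switching times depend on the position. Assume that the levels include zero and values of both signs. If the time or the nonzero levels are large enough, it suffices to switch each point on once and off once. More generally, a budget of $K$ switches per point controls the same data as its convex relaxation, apart possibly from the boundary of that set of data. No infinitely fine oscillation in space is needed: the switches occur on a compact hypersurface of finite area, smooth except at one point.

Let us describe the closest earlier work. Duality yields approximate controls of bang-bang type \cite{FPZ}. Time-optimal null controls under a pointwise bound are bang-bang \cite{AEWZ}, but that result gives no bound on the number of switches; see \cite{TW} for the possible accumulation of switches at the final time in a related problem. The exact switching controls of \cite{Z,CES} alternate between actuators and have real-valued amplitudes. Controls with prescribed sampling times are studied in \cite{WYZ}, and convex relaxations of switching constraints for controls depending only on time in \cite{BGM}. Pouchol, Tr\'elat and Zhang \cite{PTZ} obtain approximate controllability with nonnegative on-off controls of variable shape. They raise the questions of exact controllability and of the regularity of the shapes, which we address here for controls of both signs. To our knowledge, exact null controllability from a subdomain with finitely many levels and a bounded number of switches per point was not known.

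The main ingredient is a thin shell in space-time which collapses to a point. We prove that a small smooth source placed inside the shell can be replaced \emph{exactly} by a displacement of its two faces. This is a parabolic counterpart of the deformation of quadrature domains \cite{S}. We obtain it from a global version of the partial Legendre transform that Kinderlehrer and Nirenberg \cite{KN} used for free boundary regularity. As in Coron's return method \cite{C}, the shell provides a nonzero reference trajectory around which a local argument is possible.

Section \ref{sec:problem} contains the definitions and the main results. In Section \ref{sec:proof} we construct the controls. Section \ref{sec:struct} treats the solvable set, the minimal time and two obstructions which explain the geometry of our controls. Section \ref{sec:concl} lists open problems, and the appendix contains three auxiliary lemmas.

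\section{Problem formulation and main results}\label{sec:problem}

Let $\Omega\subset\RR^d$, $d\geq1$, be a bounded connected open set with smooth boundary, and let $\omega\subset\Omega$ be open and nonempty. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and the scalar product of $L^2(\Omega)$, and $\lambda_1$ for the first Dirichlet eigenvalue. For $y_0\in L^2(\Omega)$, consider
\begin{equation}\label{eq:heat}
\begin{cases}
y_t-\Delta y=\one_\omega u&\text{in }\Omega\times(0,T),\\
y=0&\text{on }\partial\Omega\times(0,T),\\
y(0)=y_0.
\end{cases}
\end{equation}
We call $u$ a \emph{null control} for $y_0$ if $y(T)=0$. Throughout the paper, the set of levels satisfies
\begin{equation}\label{eq:R}
\cR=\{\rho_1<\dots<\rho_L\},\qquad 0\in\cR,\qquad \rho_1<0<\rho_L.
\end{equation}
Let $\rho_-<0<\rho_+$ be the two levels adjacent to zero, and put $\rho_*=\min\{\rho_+,|\rho_-|\}$.

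For a bounded open interval $I$, let $W_K(I)$ be the set of piecewise constant functions $w:\RR\to\cR$ with compact support in $I$ and at most $K$ jumps, each of them between consecutive levels. Thus the actuator starts and ends at rest, and the first and last jumps are counted. The number of jumps is then even, and we always take $K\geq2$ even.

\begin{definition}\label{def:regular}
A \emph{regular multilevel control with at most $K$ switches} is a function $u:\RR^{d+1}\to\cR$, compactly supported in $\omega\times(0,T)$, with the following properties.
\begin{itemize}
\item[1.] For every $x$, the function $u(x,\cdot)$ belongs to $W_K(0,T)$.
\item[2.] The function $u$ is locally constant outside a compact set $\Gamma$. Near every point of $\Gamma$, with at most one exception, $\Gamma$ is a $C^\infty$ hypersurface and $u$ takes consecutive levels on its two sides.
\item[3.] Near the exceptional point, $\Gamma$ is the union of two $C^1$ graphs $t=\tau_1(x)$ and $t=\tau_2(x)$ which touch only at that point.
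\end{itemize}
\end{definition}

In particular, $\Gamma$ has finite area and $u$ has bounded variation in space-time.

The adjoint state with final datum $p_T\in L^2(\Omega)$ is $p(t)=e^{(T-t)\Delta}p_T$. It satisfies
\begin{equation}\label{eq:duality}
\langle y(T),p_T\rangle=\langle y_0,p(0)\rangle+\int_0^T\!\!\int_\omega up\,dx\,dt.
\end{equation}
The penalization of the adjoint state in \cite{BZ} is local in time. To account for the number of switches, we use instead
\[
\cH_K(p;I):=\int_\omega\ \sup_{w\in W_K(I)}\int_I w(t)p(x,t)\,dt\ dx,\qquad \cH_K(p):=\cH_K(p;(0,T)).
\]
For instance, if $\cR=\{-1,0,1\}$ and $K=2$, the supremum is the oscillation of $t\mapsto\int^tp(x,t')\,dt'$ on $I$. We shall see in \eqref{eq:obs} that $\cH_K(p)>0$ for $p_T\neq0$. Set
\begin{equation}\label{eq:gamma}
\gamma_K(y_0,T):=\sup_{p_T\neq0}\frac{-\langle y_0,p(0)\rangle}{\cH_K(p)}.
\end{equation}
Thus $\gamma_K\leq1$ exactly when the convex functional $p_T\mapsto\cH_K(p)+\langle y_0,p(0)\rangle$ is nonnegative. Our main results are the following.

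\begin{theorem}\label{thm:main}
Assume \eqref{eq:R}. Let $T>0$, $y_0\in L^2(\Omega)$, and let $K\geq2$ be even.
\begin{itemize}
\item[1.] If $\gamma_K(y_0,T)<1$, then $y_0$ has a regular multilevel null control with at most $K$ switches.
\item[2.] If $\gamma_K(y_0,T)>1$, then $y_0$ has no measurable null control with $u(x,\cdot)\in W_K(0,T)$ for a.e.\ $x\in\omega$.
\end{itemize}
\end{theorem}

\begin{theorem}\label{thm:pulse}
Assume \eqref{eq:R}. There is $C=C(\Omega,\omega)$ such that, if
\[
\rho_*>e^{C(1+1/T)-\lambda_1T}\|y_0\|,
\]
then $y_0$ has a regular multilevel null control in time $T$ with at most two switches.
\end{theorem}

Hence one rectangular pulse per point controls any datum, either with prescribed levels in large time, or in prescribed time with levels $\{-\Lambda,0,\Lambda\}$ and $\Lambda$ large. Since $e^{T\Delta}$ is injective, the number two is optimal for $y_0\neq0$.

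\begin{theorem}\label{thm:time}
Assume \eqref{eq:R}. There is $C=C(\Omega,\omega,\cR)$ with the following property. If $y_0$ has a measurable null control in time $T_0$ with values in $[\rho_1,\rho_L]$, then for every $\delta\in(0,1/2]$ it has a regular multilevel null control in time $T_0+\delta$ with at most $C\delta^{-1}\log(1/\delta)$ switches.
\end{theorem}

The infimum of the control times is therefore the same for regular multilevel controls as for all controls with values in $[\rho_1,\rho_L]$. Notice that the bound on the switches depends neither on $y_0$ nor on $T_0$.

\section{Proof of the main results}\label{sec:proof}

In this section we prove Theorems \ref{thm:main} and \ref{thm:pulse}. Theorem \ref{thm:time} is deduced in Section \ref{sec:time}. We write $\cP=\partial_t-\Delta$.

\subsection{Relaxed controls and equivalent sources}

For $O\subset\omega$ open and $S>0$, let $\cU_K(O,S)$ be the set of $f\in L^2(O\times(0,S))$ such that $f(x,\cdot)$ lies, for a.e.\ $x$, in the closed convex hull of $W_K(0,S)$ in $L^2$. These functions are extended by zero. The set $\cU_K(O,S)$ is convex and weakly compact, contains $0$, and increases with $K$, $O$ and $S$. Moreover,
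\begin{equation}\label{eq:support}
\max_{f\in\cU_K(\omega,T)}\int_0^T\!\!\int_\omega fp\,dx\,dt=\cH_K(p).
\end{equation}
The inequality $\leq$ is clear. For the converse, take a dense sequence in $W_K(0,T)$, choose at each $x$ the best of its first $n$ terms, and let $n\to\infty$.

For $f\in L^2(\Omega\times(0,T))$, put $\Phi_tf=\int_0^te^{(t-t')\Delta}f(t')\,dt'$. We write $f\sim\tilde f$ if $\Phi_Tf=\Phi_T\tilde f$. We shall use three facts.

\begin{itemize}
\item[(F1)] If $z$ is continuous with compact support in $\Omega\times(0,T)$, and the distribution $\cP z$ is in $L^2$, then $\cP z\sim0$. This follows by testing against the adjoint states, which are smooth in $\Omega\times(0,T)$.

\item[(F2)] Let $B\Subset\omega$ be a ball and $0<t'<t''\leq T$. Suppose that $f_n\rightharpoonup0$ in $L^2$ and $f_n=0$ for $t>t'$. Then $f_n\sim g_n$, where the $g_n$ are smooth, supported in a fixed compact subset of $B\times(t',t'')$, and tend to zero in $C^6$. Indeed, $\Phi_{t'}$ is bounded into $H^1_0(\Omega)$, so $\|\Phi_{t'}f_n\|\to0$. We take for $-g_n$ the control of Lemma \ref{lem:smooth} which steers $\Phi_{t'}f_n$ to zero.

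\item[(F3)] If $f\in\theta\,\cU_K(O,S)$ with $0<\theta<1$, and $g\in C^1_c(O\times(0,S))$ is small enough in $C^1$, then $f+g\in\theta'\cU_K(O,S)$ for some $\theta'<1$. For $S\le T$, the smallness required depends only on $\theta$, $T$ and $\rho_*$. This follows from Lemma \ref{lem:relaxed} and convexity.
\end{itemize}

\subsection{Collapsing shells}

We call \emph{shell} a set $D=\{(x,t):\tau_1(x)<t<\tau_2(x)\}$, where $\tau_1,\tau_2\in C^1(\RR^d)\cap C^\infty(\RR^d\setminus\{0\})$ and
\begin{equation}\label{eq:shell}
-\frac{|x|^2}{d}<\tau_1(x)<\tau_2(x)<-\frac{|x|^2}{3d}\qquad\text{for }x\neq0.
\end{equation}
The origin is its \emph{tip}. Every shell lies in the paraboloid $\Pi=\{t\leq0,\ |x|^2\leq3d|t|\}$.

\begin{proposition}\label{prop:shell}
For every small enough $\beta>0$ there are a shell $D_\beta=\{t<0,\ a_\beta|t|<|x|^2<b_\beta|t|\}$ and a function $v_\beta\in C(\RR^{d+1})$, supported in $\Pi$, with the following properties.
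\begin{itemize}
\item[1.] We have $\cP v_\beta=-\one_{D_\beta}$ in $\mathcal D'(\RR^{d+1})$. As $\beta\to0$, both $a_\beta$ and $b_\beta$ tend to $2d$, and $v_\beta\to0$ locally uniformly.
\item[2.] Fix $\beta$, a time $t_0<0$ and a compact set $Z\subset D_\beta\cap\{t>t_0\}$. Let $g$ be smooth, supported in $Z$ and small enough in $C^6$. Then there are a shell $D$, equal to $D_\beta$ in $\{t\leq t_0\}$, and a continuous function $z$, supported in $\Pi\cap\{t\geq t_0\}$, such that
\begin{equation}\label{eq:absorb}
\one_D=\one_{D_\beta}+g+\cP z\qquad\text{in }\mathcal D'(\RR^{d+1}).
\end{equation}
\end{itemize}
\end{proposition}

\begin{proof}
We look for a function which vanishes on the outer side of the shell and is a caloric polynomial on the inner side. A Legendre transform turns this problem with two free boundaries into a Dirichlet problem on a fixed domain.

\step{Step 1: reduction to a fixed domain}
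Put $\kappa=d/2$. On $\{x\neq0,\ t<0\}$ we use the coordinates
\[
r=\frac{|x|^2}{4|t|}-\kappa\in(-\kappa,\infty),\qquad \xi=\frac{x}{|x|}\in\mathbb S^{d-1},\qquad s=-\log|t|\in\RR.
\]
If $d=1$, the sphere has two points and all derivatives in $\xi$ are to be omitted. For $v=|t|F(r,\xi,s)$ we have
\[
v_t=F_s+(\kappa+r)F_r-F,\qquad \Delta v=(\kappa+r)F_{rr}+\kappa F_r+\frac{\Delta_\xi F}{4(\kappa+r)},
\]
and therefore
\begin{equation}\label{eq:PF}
\cP v=F_s+(rF_r-F)-(\kappa+r)F_{rr}-\frac{\Delta_\xi F}{4(\kappa+r)}.
\end{equation}

Let $\varepsilon>0$ and $M=[-\varepsilon,0]\times\mathbb S^{d-1}$. Consider a smooth function $G(\sigma,\xi,s)$ on $M\times\RR$ such that
\begin{equation}\label{eq:Gcond}
G=0\ \text{ for }\sigma\in\{-\varepsilon,0\},\qquad G_{\sigma\sigma}>0,\qquad |G_\sigma|<\kappa/4.
\end{equation}
Set $r_1=G_\sigma(-\varepsilon,\xi,s)$, $r_2=G_\sigma(0,\xi,s)$ and
\[
F(r,\xi,s)=\max_{-\varepsilon\leq\sigma\leq0}\big(\sigma r-G(\sigma,\xi,s)\big),\qquad v=|t|F,\qquad D=\{r_1<r<r_2\}.
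\]
The maximizer $\sigma(r,\xi,s)$ is unique. It equals $-\varepsilon$ for $r\leq r_1$, equals $0$ for $r\geq r_2$, and solves $G_\sigma=r$ in between. It is locally Lipschitz, and the envelope theorem gives
\[
F_r=\sigma,\qquad F_s=-G_s,\qquad\nabla_\xi F=-\nabla_\xi G.
\]
Hence $F$ is locally $C^{1,1}$, and $\cP v$ carries no singular part on the faces of $D$.

For $r\geq r_2$ we have $v=0$. For $r\leq r_1$ we have $v=-\varepsilon(|x|^2+2dt)/4$, which is caloric and extends smoothly across the axis $x=0$. In $D$,
\[
rF_r-F=G,\qquad F_{rr}=\frac1{G_{\sigma\sigma}},\qquad\Delta_\xi F=-\Delta_\xi G+\frac{|\nabla_\xi G_\sigma|^2}{G_{\sigma\sigma}}.
\]
Thus \eqref{eq:PF} becomes $\cP v=-G_s+\mathcal N[G]-1$ in $D$, where
\[
\mathcal N[G]:=1+G-\frac{\kappa+G_\sigma}{G_{\sigma\sigma}}+\frac1{4(\kappa+G_\sigma)}\left(\Delta_\xi G-\frac{|\nabla_\xi G_\sigma|^2}{G_{\sigma\sigma}}\right).
\]
By \eqref{eq:Gcond}, $v$ is supported in $\Pi$ and
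\begin{equation}\label{eq:vbound}
0\leq v\leq2\kappa\varepsilon|t|.
\end{equation}
So the extension of $v$ by zero to $t\geq0$ is continuous, and it creates no source on $\{t=0\}$.

We have proved the following. Let $g$ be supported in $D$, and let $\tilde g(r,\xi,s)$ be its expression in the new coordinates. If
\begin{equation}\label{eq:G}
G_s-\mathcal N[G]+\tilde g(G_\sigma,\xi,s)=0\qquad\text{on }M\times\RR,
\end{equation}
then $\cP v=g-\one_D$ in $\mathcal D'(\RR^{d+1})$.

\step{Step 2: the self-similar shell}
For $g=0$ and $G=\bar G(\sigma)$, equation \eqref{eq:G} is an ODE. We solve
\[
\bar G''=\frac{\kappa+\bar G'}{1+\bar G},\qquad\bar G(0)=0,\qquad\bar G'(0)=\beta.
\]
The rescaled function $Q(\sigma)=\beta^{-2}\bar G(\beta\sigma)$ satisfies $Q''=(\kappa+\beta Q')/(1+\beta^2Q)$, with $Q(0)=0$ and $Q'(0)=1$. As $\beta\to0$, it converges in $C^2_{\rm loc}$ to $\sigma+\kappa\sigma^2/2$. Hence $\bar G$ has a first negative zero $-\varepsilon$, with $\varepsilon/\beta\to2/\kappa$, and
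\begin{equation}\label{eq:limits}
\bar G\to0,\qquad\bar G'\to0,\qquad\bar G''\to\kappa\qquad\text{uniformly on }[-\varepsilon,0].
\end{equation}
In particular, \eqref{eq:Gcond} holds for small $\beta$. Step 1 yields $v_\beta$ and $D_\beta$, with $a_\beta=4(\kappa+\bar G'(-\varepsilon))$ and $b_\beta=4(\kappa+\beta)$. Together with \eqref{eq:vbound}, this proves the first assertion.

\step{Step 3: perturbation}
The linearization of $\mathcal N$ at $\bar G$ is the uniformly elliptic operator
\[
\mathcal A\phi=\frac{\kappa+\bar G'}{(\bar G'')^2}\,\phi_{\sigma\sigma}+\frac{\Delta_\xi\phi}{4(\kappa+\bar G')}-\frac{\phi_\sigma}{\bar G''}+\phi.
\]
The function $\psi=2\varepsilon^2-\sigma^2$ is positive on $M$, and $\mathcal A\psi\to-2/\kappa$ uniformly as $\beta\to0$, by \eqref{eq:limits}. From now on $\beta$ is fixed, so small that
\begin{equation}\label{eq:barrier}
-\mathcal A\psi\geq1/\kappa.
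\end{equation}

Put $s_0=-\log|t_0|$ and fix $\alpha\in(0,1)$. Consider the parabolic H\"older spaces, with norms taken over all of $M\times\RR$,
\begin{align*}
X&=\{\phi\in C^{4+\alpha,2+\alpha/2}(M\times\RR):\ \phi=0\text{ on }\partial M\times\RR\text{ and for }s\leq s_0\},\\
Y&=\{h\in C^{2+\alpha,1+\alpha/2}(M\times\RR):\ h=0\text{ for }s\leq s_0\}.
\end{align*}
We claim that $\partial_s-\mathcal A:X\to Y$ is an isomorphism. Note that $M$ is diffeomorphic to a closed annulus in $\RR^d$. For $h\in Y$, the problem $\phi_s-\mathcal A\phi=h$ with zero initial and boundary data satisfies the compatibility conditions. By the linear Schauder theory \cite[Chapter IV, Theorem 5.2]{LSU}, it has a unique solution, of class $C^{4+\alpha,2+\alpha/2}$ on bounded intervals of $s$. The comparison principle and \eqref{eq:barrier} give
\[
|\phi|\leq\kappa\|h\|_\infty\psi\qquad\text{for all }s.
\]
The local Schauder estimates \cite[Chapter IV, Theorem 10.1]{LSU} bound the $C^{4+\alpha,2+\alpha/2}$ norm of $\phi$ on $M\times[s,s+1]$ by $C(\|h\|_Y+\|\phi\|_\infty)$, with $C$ independent of $s$. The claim follows.

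Let $C^6_Z$ be the space of $C^6$ functions supported in $Z$. The map
\[
(\phi,g)\longmapsto\phi_s-\mathcal N[\bar G+\phi]+\tilde g(\bar G'+\phi_\sigma,\xi,s)
\]
is of class $C^1$ from a neighbourhood of the origin in $X\times C^6_Z$ into $Y$. It vanishes at the origin, where its derivative in $\phi$ is $\partial_s-\mathcal A$. By the implicit function theorem, \eqref{eq:G} has a solution $G=\bar G+\phi$ for all small $g$, with $\|\phi\|_X\leq C\|g\|_{C^6}$.

If $g$ is smooth, so is $G$, by the usual bootstrap. Indeed, suppose that $\phi$ has parabolic regularity $k+\alpha$, with $k\geq4$. Its derivatives in $s$ and along the rotations of $\mathbb S^{d-1}$ vanish on $\partial M\times\RR$ and for $s\leq s_0$. They solve linear uniformly parabolic equations with coefficients and sources of regularity $k-2+\alpha$, so they have regularity $k+\alpha$. Solving \eqref{eq:G} for $G_{\sigma\sigma}$ then shows that $\phi$ has regularity $k+1+\alpha$.

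For small $g$, condition \eqref{eq:Gcond} holds and the set $D$ of Step 1 contains $Z$. Hence $\cP v=g-\one_D$. Moreover, $v=v_\beta$ and $D=D_\beta$ for $t\leq t_0$. Thus $z=v_\beta-v$ satisfies \eqref{eq:absorb} and has the required support.

\step{Step 4: the faces are graphs}
The faces of $D$ have the equations
\begin{equation}\label{eq:faces}
|x|^2=4|t|\big(\kappa+r_j(\xi,s)\big),\qquad j=1,2.
\end{equation}
For small $g$ we have $|r_j|<\kappa/4$, $|\partial_sr_j|<\kappa/4$ and $|\nabla_\xi r_j|\leq1$. The right-hand side of \eqref{eq:faces} lies strictly between $d|t|$ and $3d|t|$, and its derivative in $t$ is $-4(\kappa+r_j-\partial_sr_j)\leq-2\kappa$. So, for $x\neq0$, equation \eqref{eq:faces} has a unique negative solution $t=\tau_j(x)$, which is smooth in $x$. These functions satisfy \eqref{eq:shell}, and $D=\{\tau_1<t<\tau_2\}$. Implicit differentiation gives
\[
|\nabla\tau_j(x)|\leq C\big(|x|+|\tau_j(x)|/|x|\big)\leq C'|x|.
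\]
With $\tau_j(0)=0$, we obtain $\tau_j\in C^1(\RR^d)$. Hence $D$ is a shell.
\end{proof}

\subsection{Construction of the controls}

We can now replace a relaxed control by a multilevel one without changing the final state.

\begin{proposition}\label{prop:quant}
Let $0<T'<T$, $0<\theta<1$ and $f\in\theta\,\cU_K(\omega,T')$. Then there is a regular multilevel control $u$ with at most $K$ switches such that $u\sim f$.
\end{proposition}

\begin{proof}
Fix $x^*\in\omega$, a ball $B'\Subset\omega\setminus\{x^*\}$ and times $T'<T''<t^*<T$.

\step{Step 1: reserving a ball}
Let $B=B(x^*,R)$ and $O=\omega\setminus\overline B$, with $R$ so small that $B\Subset\omega$ and $B'\Subset O$. As $R\to0$, we have $f\one_B\to0$ in $L^2$. By (F2), $f\one_B$ is equivalent to a smooth source in $B'\times(T',T'')$ which tends to zero in $C^6$. By (F3), we can fix $R$ and find $f_1$ with
\[
f\sim f_1\in\theta_1\,\cU_K(O,T''),\qquad\theta_1<1.
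\]

\step{Step 2: inserting a shell}
Translate the objects of Proposition \ref{prop:shell} so that the tip is at $(x^*,t^*)$. Fix $R_0>0$ such that $12R_0^2<R^2$ and $t_1>T''$, where
\[
t_1=t^*-\frac{4R_0^2}{d},\qquad t_2=t^*-\frac{R_0^2}{3d}.
\]
Fix also $t_3\in(t_2,t^*)$. Then $\Pi\cap\{t\geq t_1\}$ is a compact subset of $B\times(0,T)$.

Let $\chi$ be smooth on $[0,\infty)$, with $\chi=1$ on $[0,R_0]$, $\chi'<0$ on $(R_0,\infty)$ and $\chi(2R_0)=0$. We round off the lower part of a shell $D=\{\tau_1<t<\tau_2\}$ by setting
\[
\widehat D=\Big\{(x,t):\ \big(2t-\tau_1(x)-\tau_2(x)\big)^2<\chi(|x-x^*|)\big(\tau_2(x)-\tau_1(x)\big)^2\Big\}.
\]
Each line $x=\text{const}$ meets $\widehat D$ in an interval, possibly empty. Away from the tip, $\partial\widehat D$ is smooth. Indeed, the defining function has a nonzero derivative in $t$ at the boundary points where $\chi>0$, and a nonzero gradient in $x$ at those where $\chi=0$. By \eqref{eq:shell}, we have $\widehat D\subset D\cap\{t>t_1\}$, and $\widehat D=D$ in $\{t\geq t_2\}$. In particular, $\rho_+\one_{\widehat D}$ is a regular multilevel control with at most two switches, supported in $B\times(0,T)$.

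Let $\eta(t)$ be smooth, with $\eta=0$ for $t\leq t_1$ and $\eta=1$ for $t\geq t_2$. By (F1),
\[
\one_{\widehat D_\beta}\sim\one_{\widehat D_\beta}+\cP(\eta v_\beta)=\one_{\widehat D_\beta}-\eta\one_{D_\beta}+\eta'v_\beta.
\]
The right-hand side vanishes outside $\{t_1\leq t\leq t_2\}$. It tends to zero in $L^2$ as $\beta\to0$, by the first part of Proposition \ref{prop:shell}. The cylinder $B'\times(t_2,t_3)$ does not depend on $\beta$. So (F2) gives $\rho_+\one_{\widehat D_\beta}\sim g^\beta$, with $g^\beta$ supported in this cylinder and tending to zero in $C^6$. By (F3), we can fix $\beta$ so that $f_2=f_1-g^\beta$ satisfies
\begin{equation}\label{eq:f2}
f_2\in\cU_K(O,t_3),\qquad f\sim f_2+\rho_+\one_{\widehat D_\beta}.
\end{equation}

\step{Step 3: approximation outside the ball}
By Lemma \ref{lem:density}, there are regular multilevel controls $u_n\rightharpoonup f_2$, supported in $O\times(0,t_3)$, with at most $K$ switches and no exceptional point. Apply (F2) with a small cylinder compactly contained in $D_\beta\cap\{t>t_3\}$. We get
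\begin{equation}\label{eq:gn}
f_2-u_n\sim\rho_+g_n,
\end{equation}
where the $g_n$ are smooth, supported in a fixed compact set $Z\subset D_\beta\cap\{t>t_3\}$, and tend to zero in $C^6$.

\step{Step 4: absorbing the error}
For large $n$, the second part of Proposition \ref{prop:shell} applies to $g_n$, with $t_3$ in the role of $t_0$. Let $D$ be the resulting shell. Since $D=D_\beta$ for $t\leq t_3$, the faces of the two shells agree for $|x-x^*|\geq R_0$. Hence, by \eqref{eq:absorb} and (F1),
\[
\one_{\widehat D}-\one_{\widehat D_\beta}=\one_D-\one_{D_\beta}\sim g_n.
\]
With \eqref{eq:f2} and \eqref{eq:gn}, this gives $u:=u_n+\rho_+\one_{\widehat D}\sim f$. The two terms of $u$ are compactly supported over the disjoint sets $O$ and $B$. Therefore $u$ is regular and has at most $\max\{K,2\}=K$ switches.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
If $u$ is a null control with $u(x,\cdot)\in W_K(0,T)$ for a.e.\ $x$, then \eqref{eq:duality} gives $-\langle y_0,p(0)\rangle\leq\cH_K(p)$ for all $p_T$. This proves the second assertion. For the first, fix $\theta$ with $\gamma_K(y_0,T)<\theta<1$.

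\step{Step 1: a relaxed null control}
The set $e^{T\Delta}y_0+\Phi_T(\theta\,\cU_K(\omega,T))$ is closed and convex. If it did not contain $0$, the Hahn--Banach theorem, \eqref{eq:duality} and \eqref{eq:support} would give $p_T$ with
\[
\langle y_0,p(0)\rangle+\theta\cH_K(p)<0.
\]
This contradicts the choice of $\theta$. So $y_0$ has a null control $f_0\in\theta\,\cU_K(\omega,T)$. Let $y$ be the corresponding solution.

\step{Step 2: finishing before time $T$}
Let $0<\delta<T/2$. The continuous linear map $w\mapsto w(\cdot+\delta)\one_{(0,\infty)}$ sends $W_K(0,T)$ into the closure of $W_K(0,T-\delta)$. Indeed, the jumps that are cut off can be performed in an arbitrarily short initial interval. Hence
\[
f_\delta(x,t)=f_0(x,t+\delta)\one_{(0,\infty)}(t)
\]
belongs to $\theta\,\cU_K(\omega,T-\delta)$, and it is a null control for the datum $y(\delta)$.

As $\delta\to0$, we have $\|y_0-y(\delta)\|\to0$. By Lemma \ref{lem:smooth}, this difference has a smooth null control, compactly supported in $\omega\times(0,T/2)$, which tends to zero in $C^1$. Adding it to $f_\delta$ and using (F3), we obtain for small $\delta$ a null control for $y_0$ in $\theta'\cU_K(\omega,T-\delta)$, with $\theta'<1$. Proposition \ref{prop:quant} completes the proof.
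\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:pulse}]
Let $\ell=\min\{1,T\}$. By the decay of the semigroup and \eqref{eq:obs},
\[
\rho_*\|p(0)\|\leq\rho_*e^{-\lambda_1(T-\ell)}\|p(T-\ell)\|\leq e^{C(1+1/T)-\lambda_1T}\cH_2(p).
\]
The hypothesis therefore implies $\gamma_2(y_0,T)<1$, and Theorem \ref{thm:main} applies.
\end{proof}

\begin{remark}
{\em To control data close to $y_0$, only the two faces of the shell have to be moved. Indeed, by Lemma \ref{lem:smooth}, a small change of the datum is compensated by a small smooth source in the cylinder used in \eqref{eq:gn}, and this source can be absorbed together with $g_n$.}
\end{remark}

\section{Structural properties of the multilevel control problem}\label{sec:struct}

\subsection{The solvable set and the minimal number of switches}

Fix $T>0$ and write $\gamma_K=\gamma_K(\cdot,T)$. Let $\Sigma_K\subset L^2(\Omega)$ be the set of data having a regular multilevel null control with at most $K$ switches. For $y_0\neq0$, let $K_{\min}(y_0)$ be the least $K$ with $y_0\in\Sigma_K$, with the convention $\min\emptyset=\infty$.

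\begin{proposition}\label{prop:solvable}
\leavevmode
\begin{itemize}
\item[1.] The interior and the closure of $\Sigma_K$ are the convex sets $\{\gamma_K<1\}$ and $\{\gamma_K\leq1\}$.
\item[2.] We have $K_{\min}(y_0)=\min\{K:\gamma_K(y_0)<1\}$ whenever $\gamma_K(y_0)\neq1$ for all $K$. This condition excludes at most countably many points on each ray from the origin.
\item[3.] Every even number $K\geq2$ is the value of $K_{\min}$ on a nonempty open set of data.
\end{itemize}
\end{proposition}

\begin{proof}
The function $y_0\mapsto\gamma_K(-y_0)$ is the support function of the convex set $A_K=\{p(0):\cH_K(p)\leq1\}$, which is bounded by \eqref{eq:obs}. Thus $\gamma_K$ is convex, continuous and positively homogeneous. The first two assertions, and the third for $K=2$, follow from Theorem \ref{thm:main}.

For the rest, it suffices to show that $\gamma_{K+2}$ and $\gamma_K$ are different functions. Since $\gamma_{K+2}\leq\gamma_K$, the open set $\{\gamma_{K+2}<1<\gamma_K\}$ is then nonempty by homogeneity, and $K_{\min}=K+2$ on it.

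Choose $K+2$ eigenfunctions with distinct eigenvalues. They are analytic, so there is $x_0\in\omega$ at which none of them vanishes. Real exponentials form a Chebyshev system. Hence there is an adjoint state $p^0$, made of these modes, such that $q=p^0(x_0,\cdot)$ takes alternately the values $\pm1$ at $K+2$ times in $(0,T)$.

Let $w$ maximize $\int wq\,dt$ over the closure of $W_K(0,T)$, which is compact. It has at most $K$ jumps, so it is constant on an open interval where $q$ takes both signs. In this interval we can add either an upward pulse where $q>0$ or a downward pulse where $q<0$. This costs two switches and increases the integral strictly. By continuity in $x$, it follows that $\cH_K(p^0)<\cH_{K+2}(p^0)$. We normalize $p^0$ by $\cH_K(p^0)=1$.

Suppose that $\gamma_K=\gamma_{K+2}$. Then $\overline{A_K}=\overline{A_{K+2}}$, so there are adjoint states $p^n$ with $\cH_{K+2}(p^n)\leq1$ and $p^n(0)\to p^0(0)$. By \eqref{eq:obs}, the sequence $p^n(t)$ is bounded for each $t<T$. The logarithmic convexity of $t\mapsto\|p^n(t)-p^0(t)\|$ then gives $p^n\to p^0$ in $C([0,t];L^2(\Omega))$ for each $t<T$. Hence $\cH_{K+2}(p^0;(0,t))\leq1$. Letting $t\to T$ gives $\cH_{K+2}(p^0)\leq1$, a contradiction.
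\end{proof}

\subsection{The minimal control time}\label{sec:time}

We now estimate $\gamma_K$ for large $K$, using the analyticity of the adjoint states before the final time.

\begin{proof}[Proof of Theorem \ref{thm:time}]
Put $T=T_0+\delta$ and $T'=T_0+\delta/2$. Let $p$ be an adjoint state on $(0,T)$, and let $N=\|p(T')\|$. The constants $c,C,C_1$ below depend only on $\Omega$, $\omega$ and $\cR$. Set
\[
\cH_\infty(p)=\int_0^{T_0}\!\!\int_\omega\max\{\rho_1p,\rho_Lp\}\,dx\,dt.
\]
The hypothesis on $y_0$ and the exponential decay of the semigroup give
\begin{equation}\label{eq:Hinf}
-\langle y_0,p(0)\rangle\leq\cH_\infty(p)\leq CN.
\end{equation}

\step{Step 1: approximation by functions with few sign changes}
The function $s\mapsto p(T'-s)=e^{s\Delta}p(T')$ extends holomorphically to $\operatorname{Re}s>0$, with norm at most $Ne^{-\lambda_1\operatorname{Re}s}$. Fix an integer $n\geq1$. Put $s_j=2^{j-1}\delta$ for $j\geq0$, and let $J$ be the first index with $s_J\geq n$.

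For $s\in[s_j,2s_j)$ with $j<J$, let $\tilde p(T'-s)$ be the Taylor polynomial of degree $n-1$ of this function at $3s_j/2$. For $s\geq s_J$, let $\tilde p(T'-s)=0$. Cauchy's estimates on the disc of radius $s_j$ give
\[
\|e^{s\Delta}p(T')-\tilde p(T'-s)\|\leq2^{1-n}e^{-\lambda_1s/4}N\qquad\text{for }s_0\leq s<s_J.
\]
For $s\geq s_J$, the error is at most $e^{-\lambda_1s}N$. Therefore
\begin{equation}\label{eq:approx}
\|p-\tilde p\|_{L^1(\omega\times(0,T_0))}\leq Ce^{-cn}N.
\end{equation}

For a.e.\ $x$, the interval $(0,T_0)$ splits into at most $nJ+1$ intervals on which $\tilde p(x,\cdot)$ does not change sign. Take the value $\rho_L$ or $\rho_1$ on each of them, according to this sign. The resulting function belongs to the closure of $W_{K-2}(0,T_0)$ as soon as
\begin{equation}\label{eq:K}
K-2\geq(L-1)(nJ+2).
\end{equation}
For such $K$ we have $\cH_{K-2}(\tilde p;(0,T_0))=\cH_\infty(\tilde p)$. Both functionals are Lipschitz in $L^1$, with constant $\max\{|\rho_1|,\rho_L\}$. So \eqref{eq:approx} yields
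\[
\cH_{K-2}(p;(0,T_0))\geq\cH_\infty(p)-Ce^{-cn}N.
\]

\step{Step 2: one additional pulse}
Concatenating waveforms and using \eqref{eq:obs} on $(T',T)$, we obtain
\[
\cH_K(p)\geq\cH_{K-2}(p;(0,T_0))+\cH_2(p;(T',T))\geq\cH_\infty(p)+\big(e^{-C_1/\delta}-Ce^{-cn}\big)N.
\]
Choose $n\leq C/\delta$ so that the last bracket is at least $e^{-C_1/\delta}/2$. By \eqref{eq:Hinf}, we then have $\cH_K(p)\geq(1+c_\delta)\cH_\infty(p)$, with $c_\delta>0$ independent of $p$. Hence $\gamma_K(y_0,T)\leq(1+c_\delta)^{-1}<1$.

Since $J\leq2+\log_2(n/\delta)$, condition \eqref{eq:K} holds for some even $K\leq C\delta^{-1}\log(1/\delta)$. Theorem \ref{thm:main} concludes the proof.
\end{proof}

\subsection{Two obstructions}

The next result shows why the switching times must depend on the position, and why the tip of the shell cannot be replaced by an ordinary rounded top. Its first part is an elementary fact about sampled controls, included for comparison.

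\begin{proposition}\label{prop:obstr}
\leavevmode
\begin{itemize}
\item[1.] Assume that $\Omega\setminus\overline\omega\neq\emptyset$. Let $0=t_0<\dots<t_{m+1}=T$ and $u=\sum_{k=0}^mu_k(x)\one_{(t_k,t_{k+1})}(t)$, with $u_k\in L^2(\omega)$. If $u$ is a null control for $y_0$, then $u=0$ and $y_0=0$.
\item[2.] Let $u$ be bounded and vanish for $t>t^*$, where $0<t^*<T$. Suppose that $u=\rho\one_{\{t<\tau(x)\}}$ near a point $(x^*,t^*)$ with $x^*\in\omega$, where $\rho\neq0$ and $\tau\in C^2$ has a nondegenerate maximum $\tau(x^*)=t^*$. Then $u$ is not a null control for any datum.
\end{itemize}
\end{proposition}

\begin{proof}
For the first part, let $\ell=T-t_m$. Let $a_j$ and $b_j$ be the coefficients of $y(t_m)$ and $\one_\omega u_m$ in a Dirichlet eigenbasis. The condition $y(T)=0$ reads $b_j=-\lambda_ja_j/(e^{\lambda_j\ell}-1)$. Thus $\one_\omega u_m$ lies in the range of $e^{\ell\Delta/2}$, and is analytic in $\Omega$. It vanishes on an open set, so $u_m=0$ and $y(t_m)=0$. We conclude by induction.

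For the second part, take $(x^*,t^*)$ as the origin, and let $E$ be the heat kernel of $\RR^d$. If $u$ were a null control, backward uniqueness would give $y=0$ for $t\geq0$. The difference between $y$ and $V=E*(\one_\omega u)$ is caloric near the origin. So $\Delta V(0,\delta)$ would remain bounded as $\delta\downarrow0$.

For $0<s<s_0$, with $s_0$ small, the set $A_s=\{x\text{ near }0:\tau(x)>-s\}$ is convex, and $B(0,c\sqrt s)\subset A_s\subset B(0,C\sqrt s)$. Since $E$ is smooth away from the origin,
\[
\Delta V(0,\delta)=\rho\int_0^{s_0}\!\!\int_{A_s}\Delta E(x,s+\delta)\,dx\,ds+O(1).
\]
The outer normal of $A_s$ satisfies $x\cdot\nu\geq0$. By the divergence theorem, the inner integral equals
\[
-\frac1{2(s+\delta)}\int_{\partial A_s}E(x,s+\delta)\,x\cdot\nu\leq-\frac{d\,|A_s|}{2(s+\delta)}\min_{\overline{A_s}}E(\cdot,s+\delta).
\]
This is negative for all $s$, and at most $-c'/s$ for $s\geq\delta$, with $c'>0$. Hence $|\Delta V(0,\delta)|\to\infty$, a contradiction.
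\end{proof}

\section{Conclusions and open problems}\label{sec:concl}

For levels containing zero and values of both signs, we have obtained exact null controls of the heat equation with a bounded number of switches per point and a regular switching surface. The quantity \eqref{eq:gamma} describes the solvable set up to its boundary, and gives the minimal number of switches outside the borderline case. The following questions remain open.

\begin{itemize}
\item[1.] \textbf{The borderline case.} We do not know which data with $\gamma_K=1$ belong to $\Sigma_K$, nor whether the rate in Theorem \ref{thm:time} is optimal.

\item[2.] \textbf{Geometry of the switching surface.} Our proof gives no estimate of the area of $\Gamma$. Moreover, Proposition \ref{prop:obstr} does not exclude an everywhere smooth surface with degenerate highest points.

\item[3.] \textbf{Levels without an off state.} If $0\notin\cR$, which is allowed in \cite{BZ}, the control acts on all of $\omega$ up to time $T$. A further construction is then needed near $\partial\omega\times\{T\}$.

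\item[4.] \textbf{Other equations.} It is natural to try the shell construction for variable coefficients and for semilinear parabolic equations. The wave equation seems to require a different idea, since both (F2) and Proposition \ref{prop:shell} rely on parabolic smoothing.
\end{itemize}

\appendix
\section{Technical results}

We use the classical null controllability theorem \cite{FI,LR}, with the cost estimate of \cite{FZ}. It states that, for every ball $B_0\Subset\Omega$, there is $C$ such that any $z\in L^2(\Omega)$ can be steered to zero in any time $\ell\in(0,1]$ by a control in $L^2(B_0\times(0,\ell))$ of norm at most $e^{C/\ell}\|z\|$. The first lemma makes this control smooth, by a known cut-off argument (see \cite{BGP}).

\begin{lemma}\label{lem:smooth}
Let $B\Subset\omega$ be a ball and $I=(a,a+\ell)$, with $0<\ell\leq1$. There is a compact set $Z\subset B\times I$ such that every state $z\in L^2(\Omega)$ at time $a$ is steered to zero at time $a+\ell$ by a smooth control $g$ supported in $Z$, with
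\[
\|g\|_{C^6}\leq e^{C/\ell}\|z\|,\qquad C=C(\Omega,B).
\]
\end{lemma}

\begin{proof}
Take a ball $B_0\Subset B$ and $\chi\in C_c^\infty(B)$ equal to $1$ near $\overline{B_0}$. Let $I'$ be the closed middle third of $I$. Let $\eta(t)$ be smooth, equal to $1$ before $I'$ and to $0$ after $I'$, with $|\eta^{(k)}|\leq C_k\ell^{-k}$.

Let $y^0$ be the free solution starting from $z$. Let $y^1$ be a solution starting from $z$ which is steered to zero at the end of $I'$ by a control in $L^2(B_0\times I')$ of norm at most $e^{C/\ell}\|z\|$. The function $\zeta=y^1-\eta y^0$ vanishes outside $I'$. Hence $y^1-\chi\zeta$ joins $z$ to $0$, and its source is
\[
g=\chi\eta'y^0+2\nabla\chi\cdot\nabla\zeta+(\Delta\chi)\zeta.
\]
This source is supported in $Z=\operatorname{supp}\chi\times I'$.

Write $\zeta=(y^1-y^0)+(1-\eta)y^0$. The first term, extended by zero to earlier times, is caloric in $(\Omega\setminus\overline{B_0})\times\RR$. Its norm in $L^\infty(\RR;L^2(\Omega))$ is at most $e^{C/\ell}\|z\|$. Interior estimates give the same bound, with a larger $C$, for each of its derivatives on $\operatorname{supp}\nabla\chi\times\RR$. Each derivative of $y^0$ on $Z$ is bounded by $C\ell^{-k}\|z\|$ for some $k$. The lemma follows.
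\end{proof}

\begin{lemma}\label{lem:relaxed}
Let $I$ be a bounded open interval and $g\in C^1_c(I)$. Then $g$ belongs to $\mu$ times the closed convex hull of $W_2(I)$, where $\mu=|I|\,\|g'\|_\infty/(2\rho_*)$. Moreover, there is $C=C(\Omega,\omega)$ such that, for $I=(a,a+\ell)\subset(0,T)$ with $\ell\leq1$, every adjoint state satisfies
\begin{equation}\label{eq:obs}
\rho_*\|p(a)\|\leq e^{C/\ell}\,\cH_2(p;I).
\end{equation}
\end{lemma}

\begin{proof}
Let $q\in L^2(I)$, and let $Q$ be its primitive normalized by $\|Q\|_\infty=\frac12\operatorname{osc}Q$. Pulses of height $\rho_+$ or $\rho_-$ show that $\sup_{w\in W_2(I)}\int wq\geq\rho_*\operatorname{osc}Q$. Hence
\[
\int_Igq=-\int_Ig'Q\leq\mu\sup_{w\in W_2(I)}\int_Iwq.
\]
The first assertion follows from the Hahn--Banach theorem.

For the second, let $g(x,t)$ be the control of Lemma \ref{lem:smooth} for $z=-p(a)$. Then $\|p(a)\|^2=\int_I\int_\omega gp\,dx\,dt$. Applying the previous inequality at each $x$ gives \eqref{eq:obs}.
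\end{proof}

The last lemma is a standard lamination argument, arranged so as to keep track of the switches.

\begin{lemma}\label{lem:density}
Let $O\subset\omega$ be open and $0<S\leq T$. Every $f\in\cU_K(O,S)$ is the weak $L^2$ limit of a sequence of regular multilevel controls, compactly supported in $O\times(0,S)$, with at most $K$ switches and no exceptional point.
\end{lemma}

\begin{proof}
These controls form a bounded subset of $L^2$, so it suffices to show that $f$ lies in its weak closure.

Average $f$ in $x$ over the cubes of a fine grid which are contained in $O$. This approximates $f$ strongly by finite sums $\sum_j\one_{Q_j}(x)w_j(t)$, with disjoint boxes $Q_j$ and with $w_j$ in the closed convex hull of $W_K(0,S)$. We may take each $w_j$ to be a finite convex combination of elements of $W_K(0,S)$. Now cut each box into thin slabs, and assign these elements to the slabs periodically, with widths proportional to their weights. The resulting functions converge weakly to the given sum. It therefore suffices to approximate a single function $\one_Q(x)w(t)$, with $Q$ an open box and $w\in W_K(0,S)$, by controls compactly supported in $Q\times(0,S)$.

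Consider the components of the sets $\{w\geq\rho\}$ for the positive levels $\rho$, and of the sets $\{w\leq\rho\}$ for the negative ones. This gives $w=\sum_ic_i\one_{I_i}$ a.e., where the $I_i$ are open intervals and $c_i$ is the difference between the corresponding level and its neighbour on the side of zero. Each jump of $w$ is an endpoint of exactly one $I_i$. So there are at most $K/2$ intervals, and any two of them are either compactly nested or have disjoint closures.

Starting from the innermost intervals, choose smooth convex open sets $D_i\Subset Q\times I_i$ of almost full measure, with $D_i\Subset D_j$ whenever $I_i\Subset I_j$. The function $\sum_ic_i\one_{D_i}$ is close to $\one_Qw$ in $L^2$. It jumps between consecutive levels across the disjoint smooth hypersurfaces $\partial D_i$. By convexity, each $D_i$ produces at most two switches at any given $x$, so there are at most $K$ in total.
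\end{proof}

\end{document}
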